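\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cF}{\mathcal F}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\dd}{\,\mathrm d}

\title{An equal-area rule for Gaussian regression:\\ optimal predictors over an arbitrary set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

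\begin{abstract}
\emph{Given any structural assumption on the target of a linear regression, what is the best achievable risk?} We answer this question, with the exact constant, for Gaussian covariates and Gaussian noise. The assumption may be any compact set or any compactly supported prior, and all prediction rules are allowed. We show that regression reduces to denoising: the optimal prediction risk is obtained by applying Maxwell's equal-area rule to the risk curve of the Bayes denoiser. The reduction is exact up to factors $1+O(n^{-1/11})$ in the risk and in the sample size $n$. It is uniform in the dimension, the covariance, the assumption and the noise level, which may be zero. In particular, it extends the replica formula for Bayesian regression to arbitrary priors. For the cube, we obtain a scalar formula for the minimax risk and show that the fixed-point equation familiar from ridge regression gives the wrong noiseless error.
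\end{abstract}

\section{Introduction}

Regression in high dimension is possible only under a structural assumption on the target, and the value of an assumption is measured by the optimal risk under it. Since Pinsker (1980), the sharpest results of this kind have come from the \emph{denoising} model, where the target is observed directly in white noise. Classically, regression with $n$ samples and noise variance $\sigma^2$ is identified with denoising at precision $n/\sigma^2$. This identification fails in high dimension, since it predicts a zero error when $\sigma=0$.

Ayme and Loureiro (2025) study this failure for rules that are linear in the labels and targets that lie on an ellipsoid. Their bounds show that the optimal rule behaves as if the labels carried an additional \emph{implicit noise}. For ridge regression this noise is the excess risk itself, so that the prediction risk $v$ equals the risk of a denoiser at precision $n/v$. For a general assumption, this equation can have many solutions, and it is not clear which of them, if any, is the optimal risk.

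This paper determines the optimal risk without restricting either the rule or the assumption. Our \textbf{main contributions} are:
\begin{itemize}[leftmargin=*]
\item Theorem~\ref{thm:main} identifies the law of the optimal risk under an arbitrary prior. Every denoiser yields a regression estimator whose risk is at most its equal-area value, and no estimator improves on the value of the Bayes denoiser.
\item Corollary~\ref{cor:ergodic} deduces the replica formula for every bounded stationary ergodic target.
\item Theorem~\ref{thm:minimax} gives the minimax risk over an arbitrary compact set, convex or not.
\item Theorem~\ref{thm:cube} evaluates it for the cube. There, the noiseless error is strictly below the fixed point of the minimax denoising risk.
\end{itemize}

\paragraph{Related work ---}
For random designs, Dicker (2016) found the exact minimax risk on spheres, and Pathak et al.\ (2024) characterized it on ellipsoids up to a constant factor. Mendelson (2017) gave rates for convex classes. Dimension-free risk formulas are known for specific linear rules (Cheng and Montanari, 2024; Cheng, 2026). Fixed points of a denoising risk describe message passing and convex methods (Donoho et al., 2011, 2013; Berthier et al., 2020).

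For i.i.d.\ priors with $n\asymp d$, the optimal risk was predicted by Tanaka (2002) and Guo and Verd\'u (2005). Their formula was proved by Reeves and Pfister (2019), Barbier and Macris (2019) and Barbier et al.\ (2020). Further rigorous results cover random multi-layer priors (Chen and Xia, 2023), very sparse binary priors (Reeves et al., 2019) and noiseless recovery thresholds (Wu and Verd\'u, 2012). Truong (2023) gave a replica prediction for Markov priors. We know of no earlier formula valid for every prior or every set.

Several ideas below are borrowed. The equal-area reading of such formulas comes from M\'easson et al.\ (2008). Trading observations for a Gaussian side channel follows Korada and Macris (2010), and our comparison step is a discrete form of the Hamilton--Jacobi approach of Mourrat (2021). Reeves and Pfister (2019) recover the risk from increments of the entropy. What removes the assumptions on the prior is a pair of scale-free inequalities (Lemmas~\ref{lem:enc} and~\ref{lem:dec}), which replace the usual concentration of the overlap.

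\textbf{Notations.} We write $|u|$ for the Euclidean norm, $\|u\|_\Sigma^2=u^\top\Sigma u$, and $\|\xi\|_q=(\E|\xi|^q)^{1/q}$ for a random variable $\xi$. The density of $\mathcal N(0,wI)$ is $\varphi_w$. The letter $C$ denotes universal constants.

\section{Setting}\label{sec:setting}

We observe $n\ge2$ independent copies of
\[
Y=X^\top\theta_\star+\sigma\epsilon,\qquad X\sim\mathcal N(0,\Sigma),\quad\epsilon\sim\mathcal N(0,1),
\]
with $X\in\R^d$ and $\epsilon$ independent, and with $\Sigma\succ0$ and $\sigma\ge0$ known. Projecting a predictor onto the linear functions of $X$ can only lower its risk. It is therefore enough to consider estimators $\hat\theta$, which may be arbitrary randomized functions of the data. The \emph{prediction risk} is the random variable
\[
R(\hat\theta)=\sigma^2+\|\hat\theta-\theta_\star\|_\Sigma^2 .
\]
For a compactly supported prior $\nu$ and a compact set $\Theta$, the optimal excess risks are
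\[
\cE_n(\nu)=\inf_{\hat\theta}\E_{\theta_\star\sim\nu}\E R(\hat\theta)-\sigma^2,\qquad
\cE_n(\Theta)=\inf_{\hat\theta}\sup_{\theta_\star\in\Theta}\E R(\hat\theta)-\sigma^2 .
\]

\paragraph{Denoisers ---}
The denoising model at precision $s$ is
\[
Z_s=s\,\Sigma^{1/2}\theta_\star+W_s,
\]
where $W$ is an independent standard Brownian motion in $\R^d$. A \emph{denoiser} is a bounded process $(\hat\theta_s)_{s\ge0}$ that is progressively measurable for the filtration of $Z$. Its \emph{risk curve} is the random function $r(s)=R(\hat\theta_s)$. When $\theta_\star\sim\nu$, we write $r_\nu$ for the risk curve of the Bayes denoiser $\E[\theta_\star\mid Z_s]$.

\paragraph{The equal-area rule ---}
For a bounded function $r\ge0$ and a real $k>0$, let $\hat s$ be the smallest global minimizer of the potential
\[
s\longmapsto\int_0^s r(u)\dd u-k\log s,\qquad s>0,
\]
with $\hat s=\infty$ if there is none. The \emph{equal-area value} of $r$ is
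\[
\cL_k(r)=k/\hat s .
\]
It lies between $\inf r$ and $\sup r$. If $r$ is continuous and $\hat s<\infty$, then $v=\cL_k(r)$ solves $v=r(k/v)$. The rule chooses between two solutions by the sign of the area enclosed by $r$ and the hyperbola $k/s$.

\begin{example}[Linear rules]
If $\E\theta_\star\theta_\star^\top=H$, the best linear function of $Z_s$ has mean risk $\bar r(s)=\sigma^2+\mathrm{df}_1(\Sigma_H;1/s)/s$. Here $\Sigma_H=H^{1/2}\Sigma H^{1/2}$ and $\mathrm{df}_1(\Sigma_H;\lambda)=\mathrm{Tr}\,\Sigma_H(\Sigma_H+\lambda I)^{-1}$. This curve crosses the hyperbola at most once, and $\cL_n(\bar r)=n\lambda$ with $n\lambda=\sigma^2+\lambda\,\mathrm{df}_1(\Sigma_H;\lambda)$. This is the usual equation for the implicit regularization.
\end{example}

\begin{example}[All or nothing]\label{ex:jump}
Let $\sigma>0$ and $r=\sigma^2+\mathbf 1_{[0,2K]}$, the idealized curve of a target drawn from $e^K$ orthonormal vectors. Then $\cL_n(r)$ jumps from $\sigma^2+1$ to $\sigma^2$ at $n=2K/\log(1+\sigma^{-2})$. This is the threshold of Reeves et al.\ (2019).
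\end{example}

\section{Optimal averaged risk}\label{sec:bayes}

Throughout, $\kappa=n^{-1/11}$ and $n_\pm=(1\pm\kappa)n$.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for all $n$, $d$, $\Sigma$, $\sigma\ge0$ and $v>0$, when $\theta_\star$ is drawn from any compactly supported prior $\nu$.
\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item (Upper bound) For every denoiser, with risk curve $r$, there is an estimator such that
\[
\P\big(R(\hat\theta)\ge e^{C\kappa}v\big)\le\P\big(\cL_{n_-}(r)\ge v\big)+C\kappa .
\]
If $\sigma>0$, the same estimator works for all $v$ and all denoisers.
\item (Lower bound) Every estimator satisfies
\[
\P\big(R(\hat\theta)\ge e^{-C\kappa}v\big)\ge\P\big(\cL_{n_+}(r_\nu)\ge v\big)-C\kappa .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
With $r=r_\nu$, the two bounds say that the optimal risk is distributed as $\cL_n(r_\nu)$.
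\begin{enumerate}[leftmargin=*,label=(\alph*)]
\item The error on the prediction risk is relative and does not depend on the size of the support. When $\sigma=0$, the theorem therefore gives the exact constant in the noiseless error, however fast this error decays.
\item The sample size is perturbed because the optimal risk can jump, as in Example~\ref{ex:jump}.
\item The rule is applied to the random curve $r_\nu$. The classical replica formula applies it to the mean curve, which is not valid for mixtures of priors of different difficulty.
\end{enumerate}
\end{remark}

\begin{corollary}\label{cor:mean}
If $\|\theta_\star\|_\Sigma\le\rho$ almost surely under $\nu$, then
\[
\E\cL_{n_+}(r_\nu)-C\kappa(\sigma^2+\rho^2)\le\sigma^2+\cE_n(\nu)\le\E\cL_{n_-}(r_\nu)+C\kappa(\sigma^2+\rho^2).
\]
\end{corollary}

When the integrated curve concentrates, the formula becomes deterministic. The next statement includes Markov and hidden Markov targets.

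\begin{corollary}\label{cor:ergodic}
Let $\nu$ be the law of the first $d$ terms of a bounded stationary ergodic sequence. Let $\Sigma=I/d$, $\sigma>0$ and $n/d\to\alpha\in(0,\infty)$. Let $I(\gamma)$ be the mutual information rate between $\theta_\star$ and $\sqrt\gamma\,\theta_\star+g$, with $g\sim\mathcal N(0,I)$. If $2I(\gamma)+\sigma^2\gamma-\alpha\log\gamma$ has a unique minimizer $\gamma_\star$, then $\sigma^2+\cE_n(\nu)\to\alpha/\gamma_\star$.
\end{corollary}

\paragraph{Idea of the proof ---}
Let $F(k,s)$ be twice the negative log-density, suitably centered, of $k$ observations together with $Z_s$. Its drift in $s$ is the current risk. We show that its slope in $k$ is the logarithm of the current risk. Hence, for blocks of $\ell$ observations, the functions $G_j(s)=e^{F(j\ell,s)/\ell}$ satisfy $G_{j+1}\approx\ell G_j'$. Integrating this relation from $s=0$ bounds $F(n,0)$ from above by the potential, and a minimum principle gives the matching lower bound. The slope in $n$ then gives the risk.

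\section{Minimax risk}\label{sec:minimax}

\subsection{Arbitrary sets}

For a compact set $\Theta$, define
\[
p_n(v)=\inf_{\hat\theta}\sup_{\theta_\star\in\Theta}\P\big(R(\hat\theta)\ge v\big),\qquad
q_k(v)=\sup_{\nu}\P\big(\cL_k(r_\nu)\ge v\big),
\]
where $\nu$ ranges over the priors on $\Theta$. The function $q_k$ involves only the denoising model.

\begin{theorem}\label{thm:minimax}
For every compact set $\Theta$, every $\sigma\ge0$ and every $v>0$,
\[
q_{n_+}(e^{C\kappa}v)-C\kappa\le p_n(v)\le q_{n_-}(e^{-C\kappa}v)+C\kappa .
\]
Moreover, every denoiser gives the bound
\begin{equation}\label{eq:plug}
p_n(e^{C\kappa}v)\le\sup_{\theta_\star\in\Theta}\P\big(\cL_{n_-}(r)\ge v\big)+C\kappa .
\end{equation}
If $\|\theta\|_\Sigma\le\rho$ on $\Theta$, Corollary~\ref{cor:mean} holds for $\cE_n(\Theta)$, with $\sup_\nu\E\cL_{n_\pm}(r_\nu)$ on the two sides.
\end{theorem}

\subsection{The cube}

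One might expect that, for a convex set, it suffices to put the minimax denoising risk in the fixed-point equation. Theorem~\ref{thm:minimax} demands more of the worst prior: it must also remain hard, on average, at all higher precisions. The cube shows that this changes the answer.

For a law $\lambda$ on $[-1,1]$, let $\mmse_\lambda(\gamma)$ be the least mean squared error for estimating $t\sim\lambda$ from $\sqrt\gamma\,t+g$, with $g\sim\mathcal N(0,1)$. Set
\[
M(\gamma)=\max_\lambda\mmse_\lambda(\gamma),\qquad L(\alpha)=\sup_\lambda\cL_\alpha(\sigma^2+\mmse_\lambda).
\]

\begin{theorem}\label{thm:cube}
Let $\Theta=[-1,1]^d$, $\Sigma=I/d$ and $n/d\to\alpha\in(0,\infty)$, with $\sigma\ge0$ fixed. The function $L$ is nonincreasing, and
\[
L(\alpha+)\le\liminf\big(\sigma^2+\cE_n(\Theta)\big)\le\limsup\big(\sigma^2+\cE_n(\Theta)\big)\le L(\alpha).
\]
If $\sigma=0$ and $\alpha<1$, the equation $v=M(\alpha/v)$ has a unique positive solution $v_{\rm fp}$, and
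\[
L(\alpha)<v_{\rm fp}<1-\alpha .
\]
\end{theorem}

\begin{remark}
The value $1-\alpha$ is the limiting minimax noiseless error of linear rules. The lower bound is Proposition 3.1 of Ayme and Loureiro (2025), applied to the uniform law on the vertices. Minimum-norm interpolation attains it.
\end{remark}

\section{Conclusion}

For Gaussian regression, a structural assumption affects the optimal risk only through the risk curves of the associated denoising problem. The implicit noise of linear rules persists for all rules and all assumptions, and its level is selected by an equal-area rule.

Three limitations remain. The estimators we construct are not efficient. The proof uses the Gaussian law of the covariates. Finally, the result is sharp for the excess risk only when it is much larger than $n^{-1/11}\sigma^2$, and we have not optimized this exponent.

\section*{References}
{\small
\begin{description}[leftmargin=1em,itemsep=0pt,font=\normalfont]
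\item A. Ayme and B. Loureiro (2025). Breaking the curse of dimensionality for linear rules: optimal predictors over the ellipsoid. arXiv:2509.21174.
\item J. Barbier and N. Macris (2019). The adaptive interpolation method. \emph{Probab. Theory Related Fields} 174.
\item J. Barbier, N. Macris, M. Dia and F. Krzakala (2020). Mutual information and optimality of approximate message-passing in random linear estimation. \emph{IEEE Trans. Inf. Theory} 66.
\item A. Barron (1985). The strong ergodic theorem for densities. \emph{Ann. Probab.} 13.
\item R. Berthier, A. Montanari and P.-M. Nguyen (2020). State evolution for approximate message passing with non-separable functions. \emph{Inf. Inference} 9.
\item H.-B. Chen and J. Xia (2023). Free energy of multi-layer generalized linear models. \emph{Comm. Math. Phys.} 400.
\item C. Cheng (2026). Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.
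\item C. Cheng and A. Montanari (2024). Dimension free ridge regression. \emph{Ann. Statist.} 52.
\item L. Dicker (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli} 22.
\item D. Donoho, I. Johnstone, A. Maleki and A. Montanari (2011). Compressed sensing over $\ell_p$-balls: minimax mean square error. \emph{ISIT}.
\item D. Donoho, I. Johnstone and A. Montanari (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. \emph{IEEE Trans. Inf. Theory} 59.
\item K. Fan (1953). Minimax theorems. \emph{Proc. Nat. Acad. Sci.} 39.
\item M. N. Ghosh (1964). Uniform approximation of minimax point estimates. \emph{Ann. Math. Statist.} 35.
\item D. Guo, S. Shamai and S. Verd\'u (2005). Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory} 51.
\item D. Guo and S. Verd\'u (2005). Randomly spread CDMA: asymptotics via statistical physics. \emph{IEEE Trans. Inf. Theory} 51.
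\item S. Korada and N. Macris (2010). Tight bounds on the capacity of binary input random CDMA systems. \emph{IEEE Trans. Inf. Theory} 56.
\item B. Laurent and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.
\item C. M\'easson, A. Montanari and R. Urbanke (2008). Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding. \emph{IEEE Trans. Inf. Theory} 54.
\item S. Mendelson (2017). ``Local'' vs.\ ``global'' parameters: breaking the Gaussian complexity barrier. \emph{Ann. Statist.} 45.
\item J.-C. Mourrat (2021). Hamilton--Jacobi equations for mean-field disordered systems. \emph{Ann. H. Lebesgue} 4.
\item R. Pathak, M. Wainwright and L. Xiao (2024). Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52.
\item M. Pinsker (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16.
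\item G. Reeves and H. Pfister (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. \emph{IEEE Trans. Inf. Theory} 65.
\item G. Reeves, J. Xu and I. Zadik (2019). The all-or-nothing phenomenon in sparse linear regression. \emph{COLT}.
\item T. Tanaka (2002). A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors. \emph{IEEE Trans. Inf. Theory} 48.
\item L. Truong (2023). Replica analysis of the linear model with Markov or hidden Markov signal priors. \emph{IEEE Trans. Inf. Theory} 69.
\item Y. Wu and S. Verd\'u (2012). Optimal phase transitions in compressed sensing. \emph{IEEE Trans. Inf. Theory} 58.
\end{description}}

\appendix

\section{Proof of Section~\ref{sec:bayes}}

After a linear change of variables, $\Sigma=I$. We write $\theta$ for $\theta_\star$. We assume $\sigma>0$ until the last step of Section~\ref{app:thm}. The integer $N$ is larger than a universal constant, and $\delta=(\log N)/N$. The standard facts (P1)--(P6) are stated in Appendix~\ref{app:prior}.

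\subsection{Density and risk on one block}

Let $\theta\sim\mu$, with $\mu$ compactly supported, and let $(\bX,\bY)$ be a block of $\ell$ observations. Define
\[
p=\int\varphi_{\sigma^2}(\bY-\bX\theta')\,\mu(\mathrm d\theta'),\qquad U=\frac{p^{-2/\ell}}{2\pi e}.
\]
We show that $U$ is essentially smaller than any risk attained before the block, and larger than a risk attainable after it. The lemmas will be applied conditionally, with $\mu$ a posterior.

\begin{lemma}\label{lem:enc}
Let $m\in\R^d$, $b>0$, and let $1\le q\le\ell/4$ be an integer. Then
\[
\xi=\frac{(b^2U^\ell)^{1/(\ell+2)}}{R(m)+b}\qquad\text{satisfies}\qquad\|\xi\|_q\le e^{1/q+4q/\ell}.
\]
\end{lemma}

\begin{proof}
The function $f(z)=b(2\pi e)^{-\ell/2}(|z|^2/\ell+b)^{-(\ell+2)/2}$ on $\R^\ell$ has integral $(\ell/2e)^{\ell/2}/\Gamma(\ell/2+1)\le1$. Put $z=\bY-\bX m$. Since $p$ is the density of $\bY$ given $\bX$, we have $\E[f(z)/p]\le1$.

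The variable $\chi=|z|^2/R(m)$ has the law $\chi^2_\ell$, and
\[
\xi\le\big(f(z)/p\big)^{2/(\ell+2)}\max(1,\chi/\ell).
\]
In $L^{2q}$, the first factor has norm at most $1$ and the second at most $2^{1/(2q)}(1+4q/\ell)$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:pair}
Let $m\in\R^d$, and let $\theta'$ be drawn from the posterior, independently of $\theta$ given the data. Set
\[
D=\sigma^2+\tfrac12|\theta-\theta'|^2,\qquad B=\sigma^2+\max(|\theta-m|^2,|\theta'-m|^2).
\]
For $\eta>0$, each of the events $\{D>\frac e2e^\eta U\}$ and $\{D>e^\eta\sqrt{UB}\}$ has probability at most $3e^{-\ell\min(\eta,\eta^2)/4}$.
\end{lemma}

\begin{proof}
Let $a=\sigma^2+|\theta-m|^2$ and $a'=\sigma^2+|\theta'-m|^2$. For fixed $\theta,\theta'$, consider a centered Gaussian pair with variances $a,a'$ and covariance $\langle\theta-m,\theta'-m\rangle$. The difference of its coordinates has variance $2D$. Given that this difference vanishes, their common value has variance
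\[
w=a-\frac{(D+(a-a')/2)^2}{2D}.
\]
This expression is symmetric in $a,a'$. Taking $a\ge a'$ shows that $w\le B-D/2$.

The joint law of $(\theta,\theta',\bX,\bY)$ is
\[
p^{-1}\varphi_{\sigma^2}(y-\bX\theta)\,\varphi_{\sigma^2}(y-\bX\theta')\,\mu(\mathrm d\theta)\,\mu(\mathrm d\theta')\,\P(\mathrm d\bX)\dd y .
\]
Change variables to $z=y-\bX m$ and integrate the two Gaussian factors over $\bX$. The result is the density at $(z,z)$ of $\ell$ independent copies of the pair above. Hence, for $f\ge0$,
\[
\E\big[p\,f(\theta,\the',z)\big]=\iiint f\,(4\pi D)^{-\ell/2}\varphi_w(z)\dd z\,\mu(\mathrm d\theta)\mu(\mathrm d\theta').
\]
The choice $f=(4\pi D)^{\ell/2}$ gives $\E(2D/(eU))^{\ell/2}=1$, and Markov's inequality proves the first bound.

Next, $\int e^{|z|^2/(2B)}\varphi_w=(1-w/B)^{-\ell/2}\le(2B/D)^{\ell/2}$. The choice $f=(2\pi D^2/B)^{\ell/2}e^{|z|^2/(2B)}$ therefore gives
\[
\E\Big[\Big(\frac{D^2}{UB}\Big)^{\ell/2}e^{(|z|^2/B-\ell)/2}\Big]\le1 .
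\]
Both $|z|^2/a$ and $|z|^2/a'$ have the law $\chi^2_\ell$, because $\theta$ and $\theta'$ are exchangeable given the data. By (P1), $|z|^2/B\ge\ell(1-\eta)$ outside an event of probability $2e^{-\ell\eta^2/4}$. Markov's inequality contributes a further $e^{-\ell\eta/2}$.
\end{proof}

The first bound loses a factor $e/2$. Iterating the second removes this loss.

\begin{lemma}\label{lem:dec}
Let $\ell\ge N^4$ be a multiple of $N$, and let $x\ge1$. There is an estimator $m$, based on the block, such that
\[
\P\big(R(m)>e^{5x/N}U\big)\le N^{-3x}.
\]
\end{lemma}

\begin{proof}
Split the block into $N$ equal sub-blocks. Let $U_j$ be the value of $U$ for sub-block $j$, computed with the preceding posterior as prior. By the chain rule, $N\log U=\sum_j\log U_j$.

Let $\eta=x/N$. We construct centers $m_j$ and bounds $V_j$ from the first $j$ sub-blocks, starting with $m_0=0$ and $V_0=\infty$. Put
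\[
T_1=\tfrac e2e^\eta U_1,\qquad T_j=e^\eta\sqrt{U_jV_{j-1}}\quad(j\ge2),\qquad V_j=\min(V_{j-1},e^\eta T_j).
\]
Let $\lambda_j$ be the posterior after sub-block $j$, restricted without normalization to $\{\theta:R(m_{j-1})\le V_{j-1}\}$. Set $\beta_j=\lambda_j^{\otimes2}(D>T_j)$. Sub-blocks have length at least $N^3$, so Lemma~\ref{lem:pair} gives $\E\beta_j\le3e^{-Nx/4}$.

Lemma~\ref{lem:jung}, with $\Delta^2=2(T_j-\sigma^2)$, provides a center $m_j'$ such that
\[
\lambda_j\big(R(m_j')>e^\eta T_j\big)\le3\sqrt{N\beta_j}.
\]
If $T_j<\sigma^2$, any center works, since $\lambda_j$ then has mass $\sqrt{\beta_j}$. The center can be selected measurably as a maximizer of the mass of a closed ball. Set $m_j=m_j'$ if $V_j<V_{j-1}$, and $m_j=m_{j-1}$ otherwise. Considering the first index at which $R(m_j)>V_j$, we get
\[
\P\big(R(m_N)>V_N\big)\le\sum_j3\sqrt{N\E\beta_j}\le6N^{3/2}e^{-Nx/8}\le N^{-3x}.
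\]

By construction, $\log V_1\le\log U_1+1+2\eta$, and $2\log V_j-\log V_{j-1}\le\log U_j+4\eta$ for $j\ge2$. Summing, and using that $V_j$ is nonincreasing,
\[
N\log V_N\le\sum_{j=2}^{N-1}\log V_j+2\log V_N\le N\log U+1+4x .
\]
Take $m=m_N$.
\end{proof}

\subsection{The density of the labels}

Now let $\theta\sim\nu$, and consider an infinite sequence of observations. Let $\cF_{k,s}$ be generated by the first $k$ of them and by $(Z_u)_{u\le s}$. Let $\mu_{k,s}$ be the posterior given $\cF_{k,s}$, and let $m_{k,s}$ be its mean. Define
\[
F(k,s)=\sigma^2s-k\log(2\pi e)-2\log\int e^{\langle W_s,\theta'-\theta\rangle-\frac s2|\theta'-\theta|^2}\prod_{i\le k}\varphi_{\sigma^2}(Y_i-X_i^\top\theta')\,\nu(\mathrm d\theta').
\]
The integrand is proportional to the likelihood of $\theta'$. Bayes' rule and It\^o's formula give
\begin{align}
F(k+\ell,s)-F(k,s)&=\ell\log U,\label{eq:dk}\\
\mathrm d_sF(k,s)&=R(m_{k,s})\dd s+2\langle\theta-m_{k,s},\mathrm dW_s\rangle.\label{eq:ds}
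\end{align}
In \eqref{eq:dk}, $U$ refers to observations $k+1,\dots,k+\ell$ with prior $\mu_{k,s}$. In \eqref{eq:ds}, the filtration is that of $W$, enlarged at time $0$ by $\theta$ and all the observations.

Fix any $s_0>0$, and set
\[
\cS=\{s_0e^{i/N}:i\in\mathbb Z\},\qquad\omega(s)=1+|\log(s/s_0)|,\qquad\Phi_k(s)=F(0,s)+k\log(k/s)-k .
\]
Union bounds over all scales will use $\sum_{s\in\cS}N^{-3\omega(s)}\le3N^{-2}$.

\begin{propo}\label{prop:density}
Let $k\ge N^5$ be a multiple of $N^2$. With probability at least $1-C/N$,
\begin{align}
F(k,0)&\le\Phi_k(s)+C\delta k\,\omega(s)&&\text{for every }s\in\cS,\label{eq:up}\\
F(k,0)&\ge\Phi_k(\bar s_k)-C\delta k\,\omega(\bar s_k)&&\text{for some random }\bar s_k\in\cS.\label{eq:low}
\end{align}
\end{propo}

In the next two subsections, $\ell=k/N$.

\subsection{Upper bound of Proposition~\ref{prop:density}}

Fix $s_*\in\cS$. Put $b=\ell/s_*$, $\ell'=\ell+2$ and $q=N+1$. For $0\le j\le N$, define
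\[
G_j(s)=\exp\frac{F(j\ell,s)+bs+2j\log b}{\ell'},\qquad T_j(s)=\frac{G_N(0)}{G_j(s)},\qquad V_j(s)=R(m_{j\ell,s})+b .
\]
By \eqref{eq:dk} and Lemma~\ref{lem:enc}, for every $s$ and every $j<N$,
\begin{equation}\label{eq:T}
T_j=T_{j+1}\,\xi_j\,V_j,\qquad\|\xi_j\|_q\le e^{C/N}.
\end{equation}

\paragraph{Step 1: A differential inequality.}
Let $p_j=q/(N+1-j)$, so that $p_0=1$ and $1/p_j=1/p_{j+1}+1/q$. Set $y_j(s)=\E T_j(s)^{p_j}$. The $V_j$ are bounded because $\nu$ has compact support, and $T_N(0)=1$. Thus $y_j(0)<\infty$ by \eqref{eq:T} and H\"older's inequality.

The coefficients of \eqref{eq:ds} are bounded, so we may take expectations in It\^o's formula. Writing $p=p_j$ and using $|\theta-m_{j\ell,s}|^2\le V_j$, we obtain
\[
-y_j'\ge\frac p{\ell'}\Big(1-\frac{2p}{\ell'}\Big)\E[V_jT_j^p]\ge0 .
\]
For $j<N$, \eqref{eq:T} gives $T_j^p=(V_jT_j^p)^{p/(p+1)}(T_{j+1}\xi_j)^{p/(p+1)}$. Two applications of H\"older's inequality yield
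\[
\E[V_jT_j^p]\ge\frac{y_j^{1+1/p}}{\|T_{j+1}\xi_j\|_p}\ge\frac{e^{-C/N}\,y_j^{1+1/p}}{\|T_{j+1}\|_{p_{j+1}}}.
\]
The functions $a_j=y_j^{-1/p_j}$ therefore satisfy $a_N\ge1$ and $a_j'\ge e^{-C/N}a_{j+1}/\ell$.

\paragraph{Step 2: Integration.}
Integrating $N$ times from $0$ gives $a_0(s_*)\ge e^{-C}(s_*/\ell)^N/N!$, that is,
\[
\E T_0(s_*)\le e^CN!\,(\ell/s_*)^N .
\]
By Markov's inequality and Stirling's formula, outside an event of probability $N^{-3\omega(s_*)}$,
\[
\log T_0(s_*)\le N\log(k/s_*)-N+C\omega(s_*)\log N .
\]
On the other hand, $\ell'\log T_0(s_*)=F(k,0)-F(0,s_*)-\ell+2N\log(\ell/s_*)$, and $\ell'N=k+2N$. The terms $2N\log s_*$ cancel, and \eqref{eq:up} follows at $s_*$. A union bound over $\cS$ concludes. \qed

\subsection{Lower bound of Proposition~\ref{prop:density}}

For $s\in\cS$, let $\Delta=\lceil\omega(s)\rceil/N$, $s^+=se^\Delta\in\cS$ and $h=s^+-s$. Note that $\omega(s)\le N\Delta\le2\omega(s)$ and $h\le s\Delta e^\Delta$.

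\paragraph{Step 1: Two local inequalities.}
Fix $1\le j<N$ and $s\in\cS$. Apply Lemma~\ref{lem:dec} to block $j$, with prior $\mu_{(j-1)\ell,s}$ and $x=\omega(s)$. This gives an $\cF_{j\ell,s}$-measurable estimator $m$. We claim that, outside an event of probability $4N^{-3\omega(s)}$,
\begin{align}
F(j\ell,s)-F((j-1)\ell,s)&\ge\ell\log R(m)-5\ell\omega(s)/N,\label{eq:l1}\\
F(j\ell,s^+)-F(j\ell,s)&\le(1+1/N)\,hR(m)+\ell\Delta/N.\label{eq:l2}
\end{align}
The first inequality is the lemma. For the second, let $\Lambda(u)=\exp(\langle Z_{s^+}-Z_s,u\rangle-h|u|^2/2)$ and $\bar\Lambda=\int\Lambda\dd\mu_{j\ell,s}$. The left side of \eqref{eq:l2} equals
\[
\sigma^2h+2\log\frac{\Lambda(\theta)}{\bar\Lambda}=hR(m)+2\sqrt h\,|\theta-m|\,g+2\log\frac{\Lambda(m)}{\bar\Lambda},
\]
where $g$ is standard normal and $\E[\Lambda(m)/\bar\Lambda]=1$. The middle term is at most $hR(m)/N+Ng^2$. Let $t=3\omega(s)\log N$. With probability at least $1-3e^{-t}$, we have $g^2\le2t$ and $\log(\Lambda(m)/\bar\Lambda)\le t$. Since $4Nt\le\ell\Delta/N$, this proves \eqref{eq:l2}.

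By a union bound, both inequalities hold for all $j$ and $s$ with probability at least $1-C/N$.

\paragraph{Step 2: A minimum principle.}
Let $\psi(s)=\log s+7\omega(s)/N$ and, for $0\le j<N$,
\[
\Psi_j=\min_{s\in\cS}\big\{F(j\ell,s)-(N-j)\ell\,\psi(s)\big\}.
\]
The minimum is attained almost surely. Indeed, as $s\to0$, $F$ has a finite limit and $\psi\to-\infty$. As $s\to\infty$, $F(j\ell,s)-\sigma^2s$ is bounded below, since the integral defining $F$ is a nonnegative martingale in $s$.

Let $j\ge1$, and let $s$ be a minimizer. Comparison with $s^+$ shows that the left side of \eqref{eq:l2} is at least $(N-j)\ell(1-7/N)\Delta$. Hence
\[
\log R(m)\ge\log\big((N-j)\ell\big)-\log s-2\omega(s)/N-C/N .
\]
Substituting in \eqref{eq:l1} gives $\Psi_j\ge\Psi_{j-1}+\ell\log((N-j)\ell)-C\ell/N$. Summing over $j$,
\begin{equation}\label{eq:Psi}
\Psi_{N-1}+\ell\log\ell\ge\Psi_0+k\log k-k-C\delta k .
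\end{equation}

\paragraph{Step 3: The last block.}
Here an error of order $\ell$ is affordable. Let $\mu=\mu_{k-\ell,0}$ and $B_s=\{\theta':\sigma^2+|\theta'-\theta|^2\le\ell/s\}$. Given $\theta$ and $\cF_{k-\ell,0}$, the density $p$ of the last block has mean
\[
\int\big(2\pi(2\sigma^2+|\theta'-\theta|^2)\big)^{-\ell/2}\mu(\mathrm d\theta')\le\sum_{s\in\cS}\mu(B_s)(s/\ell)^{\ell/2}.
\]
The inequality follows by assigning each $\theta'$ to the largest $s\in\cS$ with $\theta'\in B_s$. With probability at least $1-1/N$, $p$ is at most $N$ times this sum. Since $\sum_\cS e^{-\omega(s)}\le2N$, some $s\in\cS$ then satisfies $p\le2N^2e^{\omega(s)}\mu(B_s)(s/\ell)^{\ell/2}$. For this $s$,
\[
F(k,0)-F(k-\ell,0)\ge-2\log\mu(B_s)+\ell\log(\ell/s)-2\omega(s)-C\ell .
\]
For any $s$ with $\mu(B_s)>0$, restricting the integral to $B_s$ and using Jensen's inequality gives
\[
F(k-\ell,s)-F(k-\ell,0)\le-2\log\mu(B_s)+\ell+2\sqrt\ell\,|g_s|,
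\]
with $g_s$ conditionally standard normal. With probability at least $1-C/N$, $g_s^2\le6\omega(s)\log N$ for all $s\in\cS$. Subtract the two displays and use $2\sqrt\ell|g_s|\le\ell+g_s^2$. For the value of $s$ found above,
\[
F(k,0)\ge F(k-\ell,s)-\ell\psi(s)+\ell\log\ell-C\ell\ge\Psi_{N-1}+\ell\log\ell-C\ell .
\]
Together with \eqref{eq:Psi}, this proves \eqref{eq:low}, with $\bar s_k$ a minimizer in $\Psi_0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:thm}

By enlarging $C$, we may assume that $n$ is large. Let $N=\lfloor(n/2)^{1/5}\rfloor$, so that $\delta\le\kappa^2$. We use two multiples $n_1<n_2$ of $N^2$, chosen as follows.
\begin{itemize}[leftmargin=*]
\item For (a), round $(1-\kappa/2)n$ and $n$ down, and take $s_0=n_-/v$.
\item For (b), round $n$ and $(1+\kappa/2)n$ up, and take $s_0=n_+/v$.
\end{itemize}
The gaps $\ell=n_2-n_1$, $n_1-n_-$ and $n_+-n_2$ are at least $\kappa n/3\ge N^4$. We work on the events of Proposition~\ref{prop:density} for $k=n_1$ and $k=n_2$.

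\paragraph{Step 1: From $F$ to risk curves.}
Consider $s\le s_0\le s'$ in $\cS$, and let $u=\log(s'/s)$. Then $\omega(s)+\omega(s')=2+u$. Write $\Delta F=F(0,s')-F(0,s)$. With probability at least $1-C/N$, all such pairs satisfy
\begin{equation}\label{eq:curves}
\Big|\Delta F-\int_s^{s'}r_\nu\Big|\le\frac1N\int_s^{s'}r_\nu+\delta n(2+u),\qquad
\int_s^{s'}r_\nu\le\int_s^{s'}r+\delta n(2+u).
\end{equation}
The first bound follows from \eqref{eq:ds} and (P2), with $\lambda=1/N$ and $t=3(2+u)\log N$.

For the second, let $e_\tau=\hat\theta_\tau-m_{0,\tau}$, and let $\tilde W$ be the innovation process of (P3). With all integrals taken over $[s,s']$,
\[
\int(r_\nu-r)=2\int\langle e,\mathrm d\tilde W\rangle-2\int\langle e,\mathrm dW\rangle-\int|e|^2 .
\]
Apply (P2) with $\lambda=1/2$ to each stochastic integral, in its own filtration. The right side is then at most $8t$, except with probability $4e^{-t}$. A union bound over the pairs gives \eqref{eq:curves}.

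\paragraph{Step 2: Upper bound.}
Suppose that $\cL_{n_-}(r)<v$, so that the corresponding minimizer satisfies $s_0<\hat s<\infty$. We claim that $\bar s_{n_1}\ge s_0e^{-C\kappa}$.

If $s=\bar s_{n_1}<s_0$, let $s'$ be the largest grid point not exceeding $\hat s$. Minimality of $\hat s$ gives $\int_s^{s'}r\le n_-(u+1/N)$. By \eqref{eq:curves},
\[
\Delta F\le n_-u+C\delta n(2+u).
\]
But \eqref{eq:up} at $s'$ and \eqref{eq:low} give $\Delta F\ge n_1u-C\delta n(2+u)$. Thus $\kappa u\le C\kappa^2(2+u)$, so $u\le C\kappa$. This proves the claim.

Apply Lemma~\ref{lem:dec} to observations $n_1+1,\dots,n_2$, with prior $\mu_{n_1,0}$ and $x=1$. The resulting estimator $\hat\theta$ depends neither on $v$ nor on $r$. Since
\[
\Phi_{n_2}(s)-\Phi_{n_1}(s)=\int_{n_1}^{n_2}\log(k/s)\dd k,
\]
we have, outside an event of probability $N^{-3}$,
\[
\log R(\hat\theta)\le\frac{F(n_2,0)-F(n_1,0)}{\ell}+\frac5N\le\log\frac{n_2}{\bar s_{n_1}}+C\kappa\,\omega(\bar s_{n_1}).
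\]
The right side decreases with $\bar s_{n_1}$. By the claim, it is at most $\log v+C\kappa$. This proves (a).

\paragraph{Step 3: Lower bound.}
Suppose that $\cL_{n_+}(r_\nu)\ge v$, so that $\hat s\le s_0$. If $s'=\bar s_{n_2}>s_0$, let $s$ be the largest grid point not exceeding $\hat s$. Then $\int_s^{s'}r_\nu\ge n_+(u-1/N)$. By \eqref{eq:curves} and Proposition~\ref{prop:density},
\[
n_+u-C\delta n(2+u)\le\Delta F\le n_2u+C\delta n(2+u).
\]
As before, $\bar s_{n_2}\le s_0e^{C\kappa}$. The block $n_1+1,\dots,n_2$ therefore satisfies
\[
\log U=\frac{F(n_2,0)-F(n_1,0)}{\ell}\ge\log\frac{n_1}{\bar s_{n_2}}-C\kappa\,\omega(\bar s_{n_2})\ge\log v-C\kappa .
\]
Any estimator $\hat\theta$ based on $n$ observations is determined before this block. Apply Lemma~\ref{lem:enc} conditionally, with $m=\hat\theta$, $b=\kappa v$ and $q=N$. Outside an event of probability $e^{2-N\kappa}\le\kappa$,
\[
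R(\hat\theta)+\kappa v\ge e^{-\kappa}(b^2U^\ell)^{1/(\ell+2)}\ge e^{-C\kappa}v .
\]
This proves (b).

\paragraph{Step 4: Noiseless case.}
Let $r$ be a risk curve for $\sigma=0$. As $\sigma\downarrow0$, the smallest minimizer for $r+\sigma^2$ is nondecreasing and stays below the smallest minimizer for $r$. If its limit is finite, this limit is a minimizer for $r$, by continuity. Hence
\begin{equation}\label{eq:sigma}
\cL_k(r+\sigma^2)\downarrow\cL_k(r)\qquad\text{as }\sigma\downarrow0 .
\end{equation}
For (a), add artificial noise of a small enough level to the labels and use \eqref{eq:sigma}.

For (b), first let $\hat\theta$ be a continuous function of the data. Apply it to noisy data and let $\sigma\downarrow0$. Its risk converges almost surely and the event in (b) is closed, so the bound passes to the limit. Any measurable estimator is a limit in probability of continuous ones, and the bound passes to this limit for the same reason. For randomized estimators, condition on the randomization. \qed

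\subsection{Proof of Corollaries~\ref{cor:mean} and~\ref{cor:ergodic}}

\begin{proof}[Proof of Corollary~\ref{cor:mean}]
Project estimators onto the ball of radius $\rho$. Then $R(\hat\theta)$ and $\cL_k(r_\nu)$ are at most $\sigma^2+4\rho^2$. Integrate Theorem~\ref{thm:main} over $v\le\sigma^2+4\rho^2$. For the upper bound at $\sigma=0$, use that $\cE_n(\nu)$ is nondecreasing in $\sigma$, together with \eqref{eq:sigma}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ergodic}]
Let $z=\sqrt\gamma\,\theta_\star+g$, with marginal density $f$. Then
\[
F(0,\gamma d)=\sigma^2\gamma d+2\log\varphi_1(g)-2\log f(z).
\]
By the law of large numbers and (P5), $F(0,\gamma d)/d\to\sigma^2\gamma+2I(\gamma)$ in probability. The martingale in \eqref{eq:ds} has variance $O(d)$, so $d^{-1}\int_0^{\gamma d}r_\nu$ has the same limit. These functions of $\gamma$ are equi-Lipschitz, so the convergence is locally uniform. Since $r_\nu$ is bounded above and below, $\hat s/d$ stays in a compact subset of $(0,\infty)$. Thus $\cL_{n_\pm}(r_\nu)\to\alpha/\gamma_\star$ in probability, and Corollary~\ref{cor:mean} concludes.
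\end{proof}

\section{Proof of Section~\ref{sec:minimax}}

\subsection{Proof of Theorem~\ref{thm:minimax}}

Consider finite mixtures of estimators that are continuous functions of the data. For each of them, $\P(R(\hat\theta)\ge v)$ is upper semicontinuous in $\theta_\star$, also when $\sigma=0$. The priors on $\Theta$ form a weakly compact convex set, so (P4) exchanges the infimum over these mixtures with the supremum over priors. For a fixed prior, continuous estimators achieve the same infimum as all estimators, by approximation in probability. Since a Bayes value never exceeds the minimax value,
\[
p_n(v)=\sup_\nu\inf_{\hat\theta}\P\big(R(\hat\theta)\ge v\big).
\]
The same argument with bounded continuous estimators gives $\cE_n(\Theta)=\sup_\nu\cE_n(\nu)$. Take the supremum over $\nu$ in Theorem~\ref{thm:main} and Corollary~\ref{cor:mean}. \qed

\subsection{Proof of Theorem~\ref{thm:cube}}

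Let $\phi_{\lambda,\alpha}(\gamma)=\int_0^\gamma(\sigma^2+\mmse_\lambda)-\alpha\log\gamma$, with smallest minimizer $\gamma(\lambda,\alpha)$. This minimizer is nondecreasing in $\alpha$, and the equal-area value is $\sigma^2+\mmse_\lambda(\gamma(\lambda,\alpha))$. Hence $L$ is nonincreasing.

At $s=\gamma d$, each coordinate of $\theta_\star$ is observed with signal-to-noise ratio $\gamma$. Consider a coordinatewise denoiser with values in the cube. If $\theta_\star$ is fixed or has independent coordinates, a variance computation gives
\begin{equation}\label{eq:lln}
\E\int_0^\Gamma\big|r(\gamma d)-\E r(\gamma d)\big|\dd\gamma\le2\Gamma/\sqrt d .
\end{equation}

\paragraph{Step 1: Upper bound.}
Fix $v>v'>L(\alpha)$. For each $\lambda$, there is $\Gamma>\alpha/v'$ with $\phi_{\lambda,\alpha}(\Gamma)<\inf_{(0,\alpha/v']}\phi_{\lambda,\alpha}$. Apply the scalar Bayes denoiser for $\lambda$ to every coordinate. Its mean squared error is jointly continuous in $\gamma$ and in the value of the coordinate.

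By \eqref{eq:lln}, the strict inequality persists for the random potential with probability $1-o(1)$. This is uniform over the targets whose empirical law lies in a small closed weak neighborhood of $\lambda$. By \eqref{eq:plug}, some estimator has $R\le v+o(1)$ with probability $1-o(1)$, uniformly over these targets.

Finitely many such neighborhoods cover all laws on $[-1,1]$. Set aside $\lceil\sqrt n\rceil$ observations, and use them to select among the corresponding estimators. Each validation error is the risk times a normalized chi-squared variable, so selection costs a factor $1+o(1)$. Projecting onto the cube bounds the risk, which gives $\limsup(\sigma^2+\cE_n(\Theta))\le v$.

\paragraph{Step 2: Lower bound.}
Fix $\alpha'>\alpha$ and $\lambda$ with $\gamma'=\gamma(\lambda,\alpha')<\infty$. Consider the prior $\lambda^{\otimes d}$ at a bounded noise level $\sigma_d\ge\sigma$ with $1/\sigma_d=O(\log d)$. Then $\hat s/d=O(\log^2d)$, and the error in \eqref{eq:lln} is $o(1)$ on this range.

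For $\gamma\ge\gamma'$ in this range, the normalized potential at $\gamma$ exceeds its value at $\gamma'$ by at least $(\alpha'-n_+/d)\log(\gamma/\gamma')-o(1)$, in probability. Thus $\hat s/d\le\gamma'+o(1)$. By Corollary~\ref{cor:mean}, the Bayes prediction risk is at least $\alpha/\gamma'-o(1)$. If $\sigma>0$, take $\sigma_d=\sigma$, optimize over $\lambda$, and let $\alpha'\downarrow\alpha$.

If $\sigma=0$, we may assume $\alpha<1$, since otherwise $\gamma\,\mmse_\lambda(\gamma)<1$ gives $L(\alpha)=0$. We create noise from the target. Let $\tau=1/\log d$ and
\[
\theta_\star=(1-\tau^{1/4})(\theta^0+\tau g),\qquad\theta^0\sim\lambda^{\otimes d},\quad g\sim\mathcal N(0,I).
\]
With probability $1-o(1)$, $\theta_\star$ lies in the cube and $\|\theta_\star-\theta^0\|_\Sigma=o(1)$. With the same probability, the design satisfies $\bX\bX^\top\succeq cI$ for some $c=c(\alpha)>0$.

Given such a design, $\tau\bX g$ is distributed as $\mathcal N(0,c\tau^2I)$ plus an independent Gaussian vector. The labels can therefore be simulated from observations of $\theta^0$ at noise level $\sigma_d=\sqrt c\,\tau$. So $\cE_n(\Theta)$ is at least the Bayes risk of the previous paragraph, up to $o(1)$, and we conclude as before.

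\paragraph{Step 3: Strict inequalities.}
The quantity $\gamma M(\gamma)$ is the largest Bayes risk on $[-\sqrt\gamma,\sqrt\gamma]$ at unit noise. It is continuous and nondecreasing, with limits $0$ and $1$. It is in fact strictly increasing. Otherwise, averaging small translates of a maximizer would give a maximizer with infinite support on a larger interval, contrary to (P6).

Thus $\gamma M(\gamma)=\alpha$ has a unique solution $\gamma_*$, and $v_{\rm fp}=\alpha/\gamma_*$. Linear estimation is not optimal for a nondegenerate bounded prior, so $M(\gamma)<1/(1+\gamma)$. This gives $v_{\rm fp}<1-\alpha$.

Every finite minimizer $\gamma(\lambda,\alpha)$ solves $\gamma\,\mmse_\lambda(\gamma)=\alpha$, so it is at least $\gamma_*$. Hence $L(\alpha)\le v_{\rm fp}$. Suppose that equality holds. Take $\lambda_i$ with $\gamma(\lambda_i,\alpha)\to\gamma_*$, and let $\lambda$ be a weak limit point. By continuity of $\mmse$, we have $\mmse_\lambda(\gamma_*)=M(\gamma_*)$, and $\gamma_*$ minimizes $\phi_{\lambda,\alpha}$. By (P6), $\lambda$ has finite support and $\int_0^\infty\mmse_\lambda<\infty$. Then $\phi_{\lambda,\alpha}(\gamma)\to-\infty$ as $\gamma\to\infty$, a contradiction. \qed

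\section{Prior results}\label{app:prior}

\begin{enumerate}[leftmargin=*,label=(P\arabic*)]
\item For $\eta>0$, $\P(\chi^2_\ell\le\ell(1-\eta))\le e^{-\ell\eta^2/4}$ (Laurent and Massart, 2000).
\item For a continuous martingale $\mathcal M$ started at $0$, at any fixed time and for all $\lambda,t>0$, $\P(|\mathcal M|\ge\frac\lambda2\langle\mathcal M\rangle+t/\lambda)\le2e^{-t}$.
\item If $Z_s=s\theta+W_s$ with $\theta$ bounded, the innovation process $\tilde W_s=Z_s-\int_0^s\E[\theta\mid Z_u]\dd u$ is a Brownian motion in the filtration of $Z$.
\item Let $f(x,y)$ be concave and upper semicontinuous in $x$ on a compact convex set, and convex in $y$ on a convex set. Then $\max_x\inf_yf=\inf_y\max_xf$ (Fan, 1953).
\item Add independent standard Gaussian noise to a bounded stationary ergodic sequence. If $f$ is the density of the first $d$ terms $z$ of the result, then $-d^{-1}\log f(z)$ converges almost surely to the differential entropy rate (Barron, 1985).
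\item For $\gamma>0$, every law on $[-1,1]$ that maximizes $\mmse_\lambda(\gamma)$ has finite support (Ghosh, 1964). For a finitely supported law, $\int_0^\infty\mmse_\lambda$ is twice its entropy (Guo, Shamai and Verd\'u, 2005).
\end{enumerate}

\section{Technical lemma}

The following is a robust form of Jung's theorem.

\begin{lemma}\label{lem:jung}
Let $\lambda$ be a compactly supported measure on $\R^d$ of mass at most $1$, with $\lambda^{\otimes2}(|u-u'|>\Delta)\le\beta$. For every $N\ge1$, there is $m\in\R^d$ such that
\[
\lambda\big(|u-m|^2>(1+1/N)\Delta^2/2\big)\le3\sqrt{N\beta}.
\]
\end{lemma}

\begin{proof}
The case $\beta=0$ follows from the case $\beta>0$ by compactness. We may also assume that the mass of $\lambda$ exceeds $3\sqrt{N\beta}$. By averaging over centers, some closed ball $B$ of radius $\Delta$ satisfies $\lambda(B^c)\le\sqrt\beta$.

Let $a=2\sqrt{N\beta}$, so that $\lambda(B)>a$. Let $\mathcal C$ be the convex set of probability measures $\lambda'$ on $B$ with $\lambda'\le\lambda/a$. For $\lambda'\in\mathcal C$,
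\[
\min_{m\in B}\int|u-m|^2\dd\lambda'=\frac12\iint|u-u'|^2\dd\lambda'\dd\lambda'\le\frac{\Delta^2}2\Big(1+\frac{4\beta}{a^2}\Big)=\frac{\Delta^2}2\Big(1+\frac1N\Big).
\]
By (P4), a single $m\in B$ achieves this bound for all $\lambda'\in\mathcal C$. The set of $u\in B$ with $|u-m|^2>(1+1/N)\Delta^2/2$ has mass less than $a$. Otherwise, the normalized restriction of $\lambda$ to this set would belong to $\mathcal C$ and violate the bound. The total exceptional mass is at most $a+\sqrt\beta\le3\sqrt{N\beta}$.
\end{proof}

\end{document}
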